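\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}

\begin{document}
\begin{frontmatter}

\title{Finite-time stabilisation of nonholonomic systems with unknown constraints by continuous static feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that a nonholonomic system can be stabilised in finite time without a model of its constraints. A continuous, bounded, time-periodic state feedback with no internal variables is constructed from the dimensions of the system and an upper bound on its degree of nonholonomy. This one law locally stabilises every smooth port-Hamiltonian system that meets the bound, whose independent coordinates are directly actuated, and for which the target is an unforced equilibrium. The constraints, inertia, damping and potential energy are all unknown. Configuration, momentum and input vanish after at most two periods, and the overshoot is a H\"older function of the initial error. A second law does the same for driftless kinematic models, assuming only the bracket bound and that a specified square block of the unknown input matrix is invertible at the target. Hence continuous static feedback can be both exponentially fast and robust to errors in the control vector fields, which is known to be impossible for homogeneous feedback. The results are local and assume exact state measurement. A semiglobal version is given for small perturbations of a known kinematic model.
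\end{abstract}

\end{frontmatter}

\section{Introduction}

Brockett's condition rules out set-point regulation of a nonholonomic system by continuous time-invariant feedback \cite{Brockett,BRM}. Discontinuous feedback avoids this obstruction \cite{Astolfi}, and so does time-varying feedback \cite{Coron92}. If the model is known, then continuous time-periodic laws can achieve exponential \cite{MM} and even finite-time convergence \cite{Coron95,ACP}. Oscillating controls with exponential and faster rates are developed in \cite{Zuyev,GHZ}.

Passivity-based designs reduce the amount of information that is needed. Building on \cite{Astolfi,Fujimoto}, Ferguson, Donaire, Renton and Middleton \cite{FDRM} regulate the configuration of port-Hamiltonian (pH) systems with chained structure using a singular potential and singular damping. Their law is independent of the inertia and damping of the plant. It is, however, written in coordinates computed from the exact constraints. No rate of convergence is obtained, and the limits of the momentum and input are left open.

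Errors in the constraints are harder to tolerate than errors in the inertia. Correcting an error of size $\rho$ along a Lie bracket of length $r$ takes a motion of size $\rho^{1/r}$, so any small relative error in that motion can exceed the error being corrected. Liz\'arraga, Morin and Samson \cite{LMS} proved that continuous homogeneous exponential stabilisers are destabilised by suitable, arbitrarily small, perturbations of the control vector fields. Lipschitz feedback can be robust for chained systems \cite{Maini}, but cannot converge exponentially \cite{MM}. Bennani and Rouchon \cite{BR} and Morin and Samson \cite{MS} obtained exponential convergence under small perturbations by storing a sample of the state and updating an open-loop control periodically. Other results treat uncertainty with a particular structure \cite{Jiang,HLM}. Extremum seeking dispenses with the model \cite{Durr,SK,Suttner}, but we know of no such law that stabilises general nonholonomic systems in finite time. These works leave open whether a continuous function of time and state alone can be both exponentially fast and robust to general errors in the vector fields.

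In this paper that question is answered affirmatively, and the errors need not be small. Theorem \ref{thm:ph} gives one law that locally stabilises, in finite time, all smooth pH systems of given dimensions with degree of nonholonomy at most $r$. The independent coordinates must be actuated with known direction, and the target must be an unforced equilibrium. Theorem \ref{thm:kin} treats kinematic models. There the control directions may be unknown as well, provided that the first $m$ rows of the input matrix, where $m$ is the number of inputs, are independent at the target. In both cases the region of attraction depends on the plant, but the law and the bound on the settling time do not.

The construction uses the actuated coordinates as the memory of the controller. A measurement of the error is written into them by a motion too small to disturb that error. The stored value is then amplified and determines the size of a commutator loop. As in \cite{BR,MS}, the lower-order effects of such a loop cancel whatever the vector fields are. Pairs of opposite loops reduce the error irrespective of the unknown bracket directions, by the second-order mechanism of extremum seeking \cite{Durr,SK}. The procedure is repeated on time windows that accumulate at the end of the period, a device used for finite-time stabilisation in \cite{CN}. Finally, the plant must follow the loops very accurately. This is enforced by damping injection for pH systems, and by a travelling periodic potential, like that of a stepper motor, for kinematic models.

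\textbf{Notation:} Smooth means $C^\infty$, $|\cdot|$ is the Euclidean norm, and $e_j$ is the $j$th standard basis vector of $\R^m$. The symbols $O$ and $o$ refer to $k\to\infty$ for a fixed plant unless another small parameter is indicated, and $\tO(g)$ means $O(k^Ng)$ for some $N$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. We also fix a smooth $\beta\ge0$ with compact support in $(0,1)$ and integral one, and put $\bar\beta(t)=\int_0^t\beta$.

\section{Problem formulation}

Let $q=(x,y)\in\R^m\times\R^{n-m}$, with $2\le m<n$. Near the target $q=0$, any $n-m$ independent Pfaffian constraints can be written, after ordering the coordinates, as
\begin{equation}\label{con}
\dot y=A(q)\dot x,\quad\text{that is,}\quad \dot q=Q(q)\dot x,\quad Q=\begin{bmatrix}I_m\\A\end{bmatrix}.
\end{equation}
The splitting $q=(x,y)$ is known, but $A$ is not. All plant data are assumed smooth near the origin.

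Let $X_1,\dots,X_m$ be the columns of $Q$, and let $\mathcal W$ be the set of words $w=(i_1,\dots,i_j)$ in $\{1,\dots,m\}$ with length $2\le|w|\le r$. The bracket $[X_{i_1},[X_{i_2},\dots,X_{i_j}]]$ has zero $x$-component. Its $y$-component is denoted by $h_w(q)$.

\begin{assum}\label{as:br}
The degree of nonholonomy at the origin is at most $r$. Equivalently,
\begin{equation}
\mathcal P=\sum_{w\in\mathcal W}h_w(0)h_w(0)^\top>0.
\end{equation}
\end{assum}

Systems with the chained structure of \cite{FDRM} satisfy this assumption with $r=n-1$. So do all sufficiently small smooth perturbations of them, whether or not they can be transformed to chained form.

Eliminating the Lagrange multipliers as in \cite{vdSM,FDRM} gives the pH model
\begin{equation}\label{ph}
\begin{split}
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
&=\begin{bmatrix}0&Q\\-Q^\top&C-D\end{bmatrix}
\begin{bmatrix}\nabla_q\mathcal H\\ \nabla_p\mathcal H\end{bmatrix}
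+\begin{bmatrix}0\\G\end{bmatrix}u,\\
\mathcal H&=\tfrac12p^\top M^{-1}(q)p+\mathcal V(q),
\end{split}
\end{equation}
where $p,u\in\R^m$, $M>0$ is the reduced mass matrix, $C=-C^\top$, and $D\ge0$ is the damping. The velocity $v=\dot x=M^{-1}p$ is measured. In the variables $(q,v)$, the model reads
\begin{equation}\label{mech}
\dot q=Q(q)v,\qquad \dot v=f(q,v)+B(q)u,
\end{equation}
with $B=M^{-1}G$.

\begin{assum}\label{as:ph}
$f(0,0)=0$ and $B(0)+B(0)^\top>0$.
\end{assum}

The first condition says that $Q^\top\nabla\mathcal V$ vanishes at the target. The second holds for every mass matrix if the inputs are the generalised forces conjugate to $x$, since then $G=I_m$.

We also consider kinematic models $\dot q=F(q)u$ with $u\in\R^m$. Let $B(q)$ now denote the first $m$ rows of $F(q)$.

\begin{assum}\label{as:kin}
$\det B(0)\ne0$.
\end{assum}

Under this assumption $Q=FB^{-1}$ has the form \eqref{con} near the origin, and the model is
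\begin{equation}\label{kin}
\dot q=Q(q)B(q)u.
\end{equation}
Assumption \ref{as:br} then says that the columns of $F$ and their brackets of length at most $r$ span $\R^n$ at the origin.

The state is denoted by $\zeta$. Thus $\zeta=(q,v)$ for \eqref{mech} and $\zeta=q$ for \eqref{kin}.

\begin{defn}\label{def}
A $T$-periodic feedback $u(t,\zeta)$ \emph{settles} a plant if there are $\delta_0,C_0>0$ with the following property. For every $t_0$, each solution with $|\zeta(t_0)|\le\delta_0$ exists and is unique for $t\ge t_0$, and satisfies
\begin{equation}\label{settle}
\begin{aligned}
|\zeta(t)|&\le C_0|\zeta(t_0)|^{\alpha}&&\text{for }t\ge t_0,\\
\zeta(t)&=0&&\text{for }t\ge(\lceil t_0/T\rceil+1)T,
\end{aligned}
\end{equation}
where $\alpha=(16r)^{-2}$.
\end{defn}

The settling time is therefore at most $2T$. Moreover, for every $\gamma>0$,
\begin{equation}\label{expo}
|\zeta(t)|\le C_0e^{2\gamma T}|\zeta(t_0)|^\alpha e^{-\gamma(t-t_0)},
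\end{equation}
which is exponential stability in the sense customary for nonholonomic systems.

\textbf{Problem statement:} Given only $n$, $m$, $r$, a period $T>0$ and an input bound $\bar u>0$, find a continuous $T$-periodic feedback with $|u|\le\bar u$ that settles every plant \eqref{mech} satisfying Assumptions \ref{as:br} and \ref{as:ph}. Find another that settles every plant \eqref{kin} satisfying Assumptions \ref{as:br} and \ref{as:kin}.

\section{A model-independent reference velocity}\label{sec:ref}

In this section $\dot x$ is treated as an input that can be assigned exactly. We construct time-varying fields $\xi$ and study the \emph{reference system}
\begin{equation}\label{ref}
\dot q=Q(q)\xi(t,q).
\end{equation}
The period is divided into windows $\mathcal T_k=[t_k,t_{k+1}]$, where $t_k=T(1-1/k)$ and $k\ge1$. Window $k$ has the scales
\begin{equation}\label{scales}
\begin{gathered}
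\rho_k=2^{-k},\qquad \lambda_k=1/k,\qquad \Lambda_k=\log(1/\rho_k),\\
K_k=\rho_k^{1/(2r)},\qquad \nu_k=2^{-k^5}.
\end{gathered}
\end{equation}
The index $k$ is dropped when only one window is involved. The constructions are made for $k\ge k_*$, where $k_*$ is a sufficiently large integer depending only on $n,m,r,T,\bar u$. The input is zero on the earlier windows.

\subsection{Commutator loops}

A path $x(t)$ and an initial value of $y$ determine a \emph{lift} through \eqref{con}. We use the classical formula for iterated commutators of flows \cite[Ch.~2]{Montgomery}. For each $w\in\mathcal W$ there is a closed polygon $c_w^+$ in $\R^m$, based at zero and depending only on $w$, with the following property. The lift of $x+\ell c_w^+$ starting at $q=(x,y)$ changes $y$ by
\begin{equation}\label{comm}
\ell^{|w|}h_w(q)+O(\ell^{|w|+1})\quad\text{as }\ell\to0,
\end{equation}
uniformly for $q$ near the origin. The reversed polygon $c_w^-$ gives the opposite leading term. We parametrise these polygons smoothly by $[0,1]$, so that they are stationary near each vertex, and choose $R\ge1$ such that $|c_w^\pm|\le R/2$ for all $w$.

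\subsection{An elementary manoeuvre}

For $\eta\in\R^{n-m}$, define
\begin{equation}
U(\eta)=\begin{cases}\exp\!\big(-1/(|\eta|^2-\tfrac1{64})\big),&|\eta|>\tfrac18,\\0,&|\eta|\le\tfrac18.\end{cases}
\end{equation}
Every positive power of $U$ is smooth, takes values in $[0,1]$, and has bounded derivatives. Also,
\begin{equation}\label{kappa}
U(\eta)\nabla U(\eta)=\kappa(|\eta|)\eta,
\end{equation}
where $\kappa$ is continuous, nonnegative, and positive beyond $1/8$.

Fix $w\in\mathcal W$ and a sign $\pm$, and put
\[
\vartheta=U^{1/|w|},\qquad a=R(\lambda\rho)^{1/|w|},\qquad g=a/\rho^2.
\]
For large $k$ we have $1\le g\le\rho^{-2}$ and $a\le a_*:=R\rho^{1/r}$. The manoeuvre $(w,\pm)$ occupies the normalised time interval $[0,4]$. Its first stage, on $[0,1]$, writes the error into $x$:
\begin{equation}\label{write}
\xi=-\Lambda\beta(t)\,\chi(|q|/\rho^8)\,\big(x-\rho^2\vartheta(y/\rho)e_1\big).
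\end{equation}
The other three stages amplify $x$, move it around a loop, and undo the amplification. On $[1,4]$,
\begin{equation}\label{lin}
\xi=\chi(|x|/\rho^8)\,L(t)x,\qquad L=\dot\Gamma\Gamma^{-1},
\end{equation}
where
\[
\Gamma(t)=\begin{cases}
g^{\bar\beta(t-1)}I_m,&t\in[1,2],\\
g\big(I_m+R^{-1}c_w^\pm(t-2)e_1^\top\big),&t\in[2,3],\\
g^{1-\bar\beta(t-3)}I_m,&t\in[3,4].
\end{cases}
\]
The choice of $R$ makes $\Gamma$ invertible, with $\|\Gamma\|\le3g/2$ and
\begin{equation}\label{intL}
\int_1^4\|L\|\,dt\le4\Lambda+O(1).
\end{equation}
Finally, \eqref{write} and \eqref{lin} are multiplied by $1-\chi(|x|/(4a_*))$. This factor equals one along all solutions considered in Lemma \ref{lem:man}.

The resulting field is smooth, vanishes for $|q|\le\rho^8$, and vanishes near integer times. It satisfies the global bounds
\begin{equation}\label{b0}
|\xi|+|\partial_t\xi|=O(\Lambda a_*),\qquad\|\partial_q\xi\|=O(\Lambda).
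\end{equation}
For the last bound, note that wherever an inner cut-off has nonzero derivative, that derivative is $O(\rho^{-8})$ and it multiplies a vector of size $O(\Lambda\rho^8)$. In \eqref{write} this holds because $\vartheta(y/\rho)=0$ when $|q|\le2\rho^8$.

\begin{lem}\label{lem:man}
Let $k$ be large, and let a solution of \eqref{ref} begin the manoeuvre $(w,\pm)$ with $|x|\le2\rho^2$ and $y=\rho\eta$, $|\eta|\le2$. Then $|q|=\tO(\rho^{1/r})$ throughout. At the end, $|x|\le2\rho^2$ and
\begin{equation}\label{step}
y/\rho=\eta\pm\lambda U(\eta)h_w(0)+\tO(\rho^{1/r}).
\end{equation}
\end{lem}

\begin{pf}
The bound on $|q|$ follows from \eqref{b0}. Put $x_*=\rho^2\vartheta(\eta)e_1$.

In the first stage the ball $|x|\le2\rho^2$ is invariant. Hence $|\dot x|=O(\Lambda\rho^2)$, $y$ changes by $O(\Lambda\rho^2)$, and $\vartheta(y/\rho)$ changes by $O(\Lambda\rho)$. The inner cut-off acts only where $\vartheta=0$ and $|x|\le2\rho^8$. Thus
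\[
\dot x=-\Lambda\beta(t)\big(x-x_*+O(\Lambda\rho^3)\big).
\]
Since $e^{-\Lambda}=\rho$, variation of constants gives
\begin{equation}\label{stored}
x(1)=x_*+O(\Lambda\rho^3).
\end{equation}

Suppose first that $|x|\le2\rho^8$ at some time in $[1,4]$. We have $|\dot x|\le\|L\||x|$, so \eqref{intL} gives $|x|=O(\rho^4)$ on all of $[1,4]$. Therefore $y$ changes by $O(\Lambda\rho^4)$ on that interval. By \eqref{stored}, $\vartheta(\eta)=O(\Lambda\rho)$. Both conclusions follow in this case.

Otherwise the inner cut-off equals one on $[1,4]$, and $x(t)=\Gamma(t)x(1)$. In particular, $|x|\le3a$ and $x(4)=x(1)$. Compare $x$ with the path $\bar x(t)=\Gamma(t)x_*$. The total variation of $\Gamma$ is $O(g)$, so both paths have length $O(a)$. By \eqref{stored}, their difference has supremum and total variation $O(a\Lambda\rho)$. By Gronwall's inequality, their lifts from $y(1)$ differ by $O(a\Lambda\rho)$.

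The path $\bar x$ follows a segment from $x_*$ to $a\vartheta(\eta)e_1$, traverses $\ell c_w^\pm$ with $\ell=a\vartheta(\eta)/R$, and returns along the segment. Here $\ell^{|w|}=\lambda\rho U(\eta)$, and the loop starts at distance $O(a)$ from the origin. By \eqref{comm}, it changes $y$ by
\[
\pm\lambda\rho U(\eta)h_w(0)+O(a\rho).
\]
Lifting the outward segment defines a local diffeomorphism of the $y$-space with Jacobian $I+O(a)$, and lifting the return segment gives its inverse. The net change along $\bar x$ therefore has the same form. Adding the errors and dividing by $\rho$ proves \eqref{step}. \qed
\end{pf}

\subsection{Halving the error in one window}

A \emph{sweep} consists of the manoeuvres $(w,+)$ and $(w,-)$, in that order, for each $w\in\mathcal W$ in turn. We concatenate $k^3$ sweeps and append one more stage \eqref{write} with $\vartheta$ replaced by zero. This last stage erases the stored value.

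Now compress the whole sequence affinely onto $\mathcal T_k$, multiplying the velocity by the compression factor, which is $O(k^5)$. Call the resulting field $\xi_k$. It does not depend on the plant. It vanishes near the ends of $\mathcal T_k$ and for $|q|\le\rho_k^8$, and by \eqref{b0},
\begin{equation}\label{b1}
|\xi_k|+|\partial_t\xi_k|=\tO(\rho^{1/r}),\qquad\|\partial_q\xi_k\|=O(k^6).
\end{equation}
Define
\begin{equation}
Z_k=\{q:\ |x|\le\rho_k^2,\ |y|\le\rho_k\}.
\end{equation}

\begin{prop}\label{prop:half}
Under Assumption \ref{as:br}, for all large $k$, every solution of \eqref{ref} with $\xi=\xi_k$ and $q(t_k)\in Z_k$ satisfies
\[
|x(t_{k+1})|\le\rho_k^2/8,\qquad|y(t_{k+1})|\le2\rho_k/5.
\]
\end{prop}

\begin{pf}
Write $h=h_w(0)$. The error in \eqref{step} is $O(\lambda^3)$. Hence the pair $(w,+),(w,-)$ sends $\eta=y/\rho$ to
\begin{align*}
&\eta+\lambda U(\eta)h-\lambda U\big(\eta+\lambda U(\eta)h\big)h+O(\lambda^3)\\
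&\qquad=\eta-\lambda^2\kappa(|\eta|)hh^\top\eta+O(\lambda^3),
\end{align*}
where \eqref{kappa} was used. A sweep starting with $|\eta|\le1$ keeps $|\eta|\le2$ between manoeuvres, and ends at
\begin{equation}
\eta^+=\eta-\lambda^2\kappa(|\eta|)\mathcal P\eta+O(\lambda^3).
\end{equation}
Since $\mathcal P>0$, there is $c>0$ such that $|\eta^+|^2\le|\eta|^2-c\lambda^2$ whenever $1/4\le|\eta|\le1$ and $k$ is large. If $|\eta|\le1/4$, then $|\eta^+|\le1/3$. Sweeps therefore preserve the balls of radii $1$ and $1/3$. As $k^3c\lambda^2=ck>1$ for large $k$, we have $|\eta|\le1/3$ after the last sweep.

By the argument for \eqref{stored}, the erasing stage leaves $|x|=O(\Lambda\rho^3)$ and changes $y$ by $O(\Lambda\rho^2)$. \qed
\end{pf}

The plant will follow $\xi_k$ only approximately. The next lemma shows that a small error in the integral of the velocity is enough.

\begin{lem}\label{lem:shadow}
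Let Assumption \ref{as:br} hold. Suppose that $q(t)$ satisfies \eqref{con} on $\mathcal T_k$, with $q(t_k)\in Z_k$ and $|\dot x|\le1$, and that
\begin{equation}\label{E}
E(t):=x(t)-x(t_k)-\int_{t_k}^t\xi_k(t',q(t'))\,dt'
\end{equation}
is $O(\nu_k^{1/4})$ on $\mathcal T_k$. Then $q(t_{k+1})\in Z_{k+1}$ for all large $k$.
\end{lem}

\begin{pf}
See the Appendix.
\end{pf}

\section{Stabilisation via damping injection}

\subsection{Stabilising control law}

Let $b_k:\mathcal T_k\to[0,1]$ be smooth, zero near the ends of $\mathcal T_k$, and equal to one at all times further than $\nu_{k+1}$ from those ends. For $t\in\mathcal T_k$ and $k\ge k_*$, define
\begin{equation}\label{law1}
u=-\frac{K_kb_k(t)}{\sqrt{|\tilde v|^2+\nu_{k+1}^2/4}}\,\tilde v,\qquad\tilde v=v-\xi_k(t,q).
\end{equation}
Set $u=0$ on $[0,t_{k_*}]$ and extend it $T$-periodically. This is saturated damping of the velocity relative to $\xi_k$. The damping coefficient at $\tilde v=0$ is unbounded as $k\to\infty$, but the force tends to zero.

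The law is smooth on $[0,T)\times\R^{n+m}$ and vanishes near $t=0$. It tends to zero uniformly as $t\uparrow T$. Its periodic extension is therefore continuous. Also $u(t,0)=0$, and $|u|\le\bar u$ when $k_*$ is large enough.

\begin{thm}\label{thm:ph}
The feedback \eqref{law1}, which depends only on $n,m,r,T,\bar u$, settles every smooth plant \eqref{mech} that satisfies Assumptions \ref{as:br} and \ref{as:ph}. In particular, for the pH system \eqref{ph} and sufficiently small initial states, $q$, $p$ and $u$ are zero for all $t\ge t_0+2T$.
\end{thm}

\subsection{Stability analysis}

We first show that the closed loop passes from each scale to the next.

\begin{prop}\label{prop:mech}
Let Assumptions \ref{as:br} and \ref{as:ph} hold, and put $\hat Z_k=Z_k\times\{|v|\le\nu_k\}$. For all large $k$, a solution of \eqref{mech}, \eqref{law1} with $\zeta(t_k)\in\hat Z_k$ satisfies $\zeta(t_{k+1})\in\hat Z_{k+1}$.
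\end{prop}

\begin{pf}
Initially $|\tilde v|=|v|\le\nu_k$. As long as $|\tilde v|\le2\nu_k$, the bounds \eqref{b1} show that $v$ and $q$ are $\tO(\rho^{1/r})$. The same is then true of $f(q,v)$, $\partial_t\xi_k$ and $(\partial_q\xi_k)\dot q$. Since $\tO(\rho^{1/r})=o(K_k)$,
\begin{equation}
\dot{\tilde v}=B(q)u+o(K_k).
\end{equation}
On each of the two end intervals of length $\nu_{k+1}$, $\tilde v$ therefore changes by $o(\nu_{k+1})$. Between them $b_k=1$, and the symmetric part of $B(q)$ is bounded below by $cI_m$ for some $c>0$. Thus
\[
\frac{d}{dt}|\tilde v|\le-\frac{cK_k}{2}\quad\text{whenever}\quad|\tilde v|\ge\frac{\nu_{k+1}}2.
\]
It follows that $|\tilde v|<2\nu_k$ on the whole window. Moreover, $|\tilde v|$ reaches $\nu_{k+1}/2$ within a time $O(\nu_k/K_k)=o(k^{-2})$, and does not exceed that value again before the last end interval. Hence $|v(t_{k+1})|\le\nu_{k+1}$.

Finally, $\dot E=\tilde v$ in \eqref{E}, so Lemma \ref{lem:shadow} gives $q(t_{k+1})\in Z_{k+1}$. \qed
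\end{pf}

A solution may start in the middle of a manoeuvre, and the early windows need not be effective for a given plant. The following lemma deals with both issues. It will also be used for kinematic models.

\begin{lem}\label{lem:settle}
Consider $\dot\zeta=\phi(\zeta)+\Psi(\zeta)u$, with $\phi,\Psi$ smooth near the origin and $\phi(0)=0$. Let $u(t,\zeta)$ be continuous, $T$-periodic and smooth for $t\in[0,T)$, with $u(t,0)=0$. Suppose that, in a fixed neighbourhood of the origin:
\begin{enumerate}
\item[(i)] $|u|=O(K_k)$ on $\mathcal T_k$;
\item[(ii)] $\zeta^\top\Psi(\zeta)u\le0$ when $t\in\mathcal T_k$ and $|\zeta|\le\rho_k^8/4$;
\item[(iii)] there are neighbourhoods $N_k$ of the origin, shrinking to it, such that $\zeta(t_k)\in N_k$ implies $\zeta(t_{k+1})\in N_{k+1}$ for all large $k$.
\end{enumerate}
Then $u$ settles the plant.
\end{lem}

\begin{pf}
Solutions are unique on $[t_0,T)$ for $t_0\in[0,T)$. If they remain near the origin, they have bounded derivative and extend uniquely to $T$. This also gives forward uniqueness on successive periods. In particular, a solution that reaches zero stays there.

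Let $L_0$ be a local Lipschitz constant of $\phi$. Take $t_0\in[0,T)$ and a small $\zeta_0=\zeta(t_0)\ne0$. Let $k$ be the largest integer with
\[
\rho_k^8/4\ge2e^{L_0T}|\zeta_0|.
\]
Before time $t_{k+1}$, condition (ii) gives $\frac{d}{dt}|\zeta|\le L_0|\zeta|$ for as long as $|\zeta|\le\rho_k^8/4$. Consequently $|\zeta|\le e^{L_0T}|\zeta_0|$ on that part of the period. On the remainder, (i) and Gronwall's inequality bound $|\zeta|$ by a constant times $|\zeta_0|+K_{k+1}$. By the maximality of $k$, $K_{k+1}$ is at most a constant times $|\zeta_0|^{1/(16r)}$. Thus the solution remains near the origin, and
\begin{equation}\label{over}
\sup_{t\in[t_0,T]}|\zeta(t)|\le C_1|\zeta_0|^{1/(16r)},
\end{equation}
with $C_1$ independent of $t_0$ and $\zeta_0$.

Choose $k_0$ such that (iii) holds for $k\ge k_0$. If $\zeta(0)$ is small enough, then \eqref{over} gives $\zeta(t_{k_0})\in N_{k_0}$. By induction $\zeta(t_k)\in N_k$ for all $k\ge k_0$, so $\zeta(T)=0$ by continuity. For a general initial time, apply \eqref{over} to the initial partial period and again to the next full period. This gives \eqref{settle}. \qed
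\end{pf}

\begin{pf*}{Proof of Theorem \ref{thm:ph}}
We apply Lemma \ref{lem:settle}. Condition (i) is immediate from \eqref{law1}. If $|q|\le\rho_k^8$, then $\xi_k=0$ and $u$ is a nonpositive multiple of $v$. Hence $v^\top B(q)u\le0$ near the origin, which is (ii). Condition (iii) is Proposition \ref{prop:mech}. \qed
\end{pf*}

\section{Stabilisation of kinematic models}

For \eqref{kin}, the error $\dot x-\xi_k$ is not a function of the measured state, so it cannot be damped. Nor can we use $u=\xi_k$, because the unknown matrix $B$ would distort the loops and the stored value. Instead, $x$ is trapped in a fine periodic potential that travels with velocity $\xi_k$.

\subsection{Trapping with unknown control directions}

For $s\in\R$ and $z\in\R^m$, define
\begin{equation}\label{Xi}
\begin{split}
W(z)&=-\sum_{j=1}^m\cos z_j,\\
\Xi(s,z)&=\sum_{j=1}^m\big(j\cos js-W(z)\sin js\big)e_j.
\end{split}
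\end{equation}

\begin{lem}\label{lem:trap}
For every compact set of invertible $m\times m$ matrices there are $\mu_0,C_2>0$ with the following property. Let $B_0$ belong to the set, let $0<\mu\le\mu_0$, and let $d$ be measurable with $|d|\le\mu^3$. Then every solution of
\begin{equation}\label{zdyn}
\frac{dz}{ds}=\mu B_0\Xi(s,z)+d(s)
\end{equation}
satisfies $|z(s)-z(s')|\le C_2$ for all $s,s'$ in its interval of definition.
\end{lem}

\begin{pf}
See the Appendix.
\end{pf}

The lemma applies to every initial condition, including those on the ridges of $W$. This is what allows a continuous feedback to retain a stored value.

\subsection{Stabilising control law}

Divide $\mathcal T_k$ into equal intervals $J_i=[\tau_i,\tau_{i+1}]$ with length between $\nu_k/2$ and $\nu_k$. Let $b:\mathcal T_k\to[0,1]$ be smooth, zero near each $\tau_i$, and equal to one at all times further than $\nu_k^2$ from these points. For $t\in J_i$ and $k\ge k_*$, set
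\begin{equation}\label{law2}
\begin{split}
u&=K_k\,b(t)\,\mu_k(q)\,\Xi\big(K_kt/\nu_k^2,\,z\big),\\
z&=\big(x-(t-\tau_i)\xi_k(\tau_i,q)\big)/\nu_k^2,\\
\mu_k(q)&=\lambda_k\chi\big(4|q|/\rho_k^8\big).
\end{split}
\end{equation}
Again set $u=0$ on $[0,t_{k_*}]$ and extend periodically. As for \eqref{law1}, the feedback is continuous, smooth for $t\in[0,T)$, and bounded by $\bar u$ when $k_*$ is large enough.

\begin{thm}\label{thm:kin}
The feedback \eqref{law2}, which depends only on $n,m,r,T,\bar u$, settles every smooth system $\dot q=F(q)u$ that satisfies Assumptions \ref{as:br} and \ref{as:kin}.
\end{thm}

\begin{pf}
Conditions (i) and (ii) of Lemma \ref{lem:settle} hold because $\Xi$ is bounded and $u=0$ on $\mathcal T_k$ for $|q|\le\rho_k^8/4$. We verify (iii) with $N_k=Z_k$.

Let $q(t_k)\in Z_k$. Then $q$ and $\dot q$ are $O(K)$ on the window, so $B(q)$ stays in a fixed compact set of invertible matrices. On one interval $J_i$, put
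\[
q_i=q(\tau_i),\qquad B_0=B(q_i),\qquad\mu=\mu_k(q_i).
\]
On this interval $q-q_i=O(\nu)$, and hence $\mu_k(q)B(q)-\mu B_0=O(\nu\rho^{-8})$. Let $J_i'$ be $J_i$ with its two end intervals of length $\nu^2$ removed. Differentiating $z$ in the time $s=Kt/\nu^2$ shows that \eqref{zdyn} holds on $J_i'$ with
\begin{equation}\label{d}
d=-K^{-1}\xi_k(\tau_i,q)+O(\nu\rho^{-8}).
\end{equation}
The term $K^{-1}(t-\tau_i)(\partial_q\xi_k)\dot q$ is $O(k^6\nu)$ by \eqref{b1}, and has been included in the remainder. There are three cases.

If $|q_i|\ge3\rho^8/4$, then $\mu=\lambda$, and \eqref{b1} gives $|d|=\tO(\rho^{1/(2r)})\le\mu^3$.

If $|q_i|<3\rho^8/4$ and $\mu\ge\nu^{1/4}$, then $|q|<\rho^8$ on $J_i$. The first term of \eqref{d} vanishes, and $|d|\le\nu^{3/4}\le\mu^3$.

In both of these cases Lemma \ref{lem:trap} applies, and $\nu^2z$ varies by $O(\nu^2)$ on $J_i'$. Using the definition of $z$ and \eqref{b1}, we obtain
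\[
x(t)-x(t')=\int_{t'}^t\xi_k(\sigma,q(\sigma))\,d\sigma+O(k^6\nu^2)
\]
for $t,t'\in J_i'$. The end intervals contribute a further $O(\nu^2)$. Thus the function $E$ of \eqref{E} varies by $O(k^6\nu^2)$ on $J_i$.

In the remaining case, $|q_i|<3\rho^8/4$ and $\mu<\nu^{1/4}$. Then $\xi_k=0$ along the solution on $J_i$, and $\dot x=O(\nu^{1/4})$. Hence $E$ varies by $O(\nu^{5/4})$ on $J_i$.

There are $O(1/\nu)$ intervals, so $E=O(\nu^{1/4})$ on $\mathcal T_k$. Lemma \ref{lem:shadow} now gives $q(t_{k+1})\in Z_{k+1}$. \qed
\end{pf}

\begin{rem}\label{rem:unif}
The estimates above involve the plant only through bounds on finitely many derivatives in a fixed ball, and through lower bounds on $\mathcal P$ and on $B(0)+B(0)^\top$ or $|\det B(0)|$. The constants $\delta_0,C_0$ of Definition \ref{def} can therefore be chosen uniformly over any family of plants with common bounds of this kind.
\end{rem}

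\subsection{Perturbations of a known model}

We now return to the robustness question of \cite{LMS,MS}. When a nominal model is available, the region of attraction can also be prescribed, at the cost of the input bound.

\begin{cor}
Let $F_0$ be a smooth $n\times m$ matrix function on $\R^n$ whose columns are bracket generating everywhere and independent at the origin. Let $r$ be their degree of nonholonomy at the origin. For all $R_0,T>0$, there are a continuous $T$-periodic feedback $u(t,q)$ and a neighbourhood of $F_0$, in the topology of $C^\infty$ convergence on compact sets, such that $u$ settles $\dot q=F(q)u$ with $\delta_0=R_0$ for every $F$ in that neighbourhood.
\end{cor}

\begin{pf}
After a permutation of coordinates, Assumptions \ref{as:br} and \ref{as:kin} hold for all $F$ near $F_0$. On $[T/2,T]$, use the law \eqref{law2} designed for period $T/2$, multiplied by $1-\chi(|q|)$. By Theorem \ref{thm:kin} and Remark \ref{rem:unif}, there is $\delta>0$ such that this half-period sends the ball of radius $\delta$ to zero for all $F$ near $F_0$. It leaves every centred ball of radius at least $2$ invariant.

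By Coron's theorem \cite{Coron92}, there is a smooth periodic feedback $u_c(t,q)$, with $u_c(t,0)=0$, that makes the origin globally asymptotically stable for $F_0$. By periodicity, this stability is uniform. Choose $R_1\ge2$ so that its solutions starting in the ball of radius $R_0$, at any time, remain in the ball of radius $R_1$. Choose $S$ so that those starting in the ball of radius $R_1+1$ at time zero lie in the ball of radius $\delta/2$ at time $S$. On $[0,T/2]$, use
\[
u=\dot\sigma(t)\,\chi(|q|/\varepsilon)\,u_c(\sigma(t),q),\qquad\sigma(t)=S\bar\beta(2t/T).
\]
The cut-off changes $u_c$ by $O(\varepsilon)$. Take $\varepsilon$ small and $F$ close to $F_0$. By continuous dependence, every solution starting in the ball of radius $R_0$ lies in the ball of radius $R_1+1$ until the next multiple of $T$. The following half-period takes it into the ball of radius $\delta$, and the half-period after that takes it to zero.

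Near the origin the first half-period is inactive, so the H\"older estimate follows from Theorem \ref{thm:kin}. For initial states bounded away from zero, it follows from the uniform boundedness of the solutions. \qed
\end{pf}

\begin{rem}
By \eqref{expo}, these laws are exponential stabilisers that are robust to errors in the vector fields. They are not homogeneous, so there is no conflict with \cite{LMS}. Dependence on time cannot be removed, by Brockett's condition. Continuity cannot be improved to Lipschitz continuity in the state, uniformly in time, since solutions could not then reach zero in finite time.
\end{rem}

\section{Car-like system example}

Consider the car of \cite{FDRM}, with rear wheel position $(x_1,y_1)$, heading $\theta$ and steering angle $\varphi$. Suppose that the wheelbase $l>0$ is unknown and that the angle sensors have unknown constant offsets $\theta_0,\varphi_0\in(-\pi/2,\pi/2)$. The measured angles are $x_2=\varphi-\varphi_0$ and $y_2=\theta-\theta_0$. The objective is to bring the measured configuration to zero.

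The rolling constraints have the form \eqref{con} with
\begin{equation}
A=\begin{bmatrix}\tan\theta&0\\l^{-1}\sec\theta\tan\varphi&0\end{bmatrix}.
\end{equation}
Direct calculation gives
\[
h_{(2,1)}=\frac{\sec\theta\sec^2\varphi}{l}\begin{bmatrix}0\\1\end{bmatrix},\qquad
h_{(1,2,1)}=\begin{bmatrix}-l^{-1}\sec^3\theta\sec^2\varphi\\ \ast\end{bmatrix},
\]
where the entry $\ast$ is not needed. These vectors are independent, so Assumption \ref{as:br} holds with $r=3$.

The inputs are a driving force along the heading and a steering torque, which gives $G=\operatorname{diag}(\sec\theta,1)$. The reduced mass matrix of this model is diagonal, and $\mathcal V=0$. Hence Assumption \ref{as:ph} holds. By Theorem \ref{thm:ph}, the law \eqref{law1} with $(n,m,r)=(4,2,3)$ settles the car for every wheelbase, every such pair of offsets, and all inertia and smooth damping parameters.

The same law, with no change, settles a vertical rolling disc of unknown radius $l$. Take $x$ to be the rolling and heading angles, with the conjugate torques as inputs, and take $y$ to be the contact point. Then $G=I_2$ and
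\[
A=l\begin{bmatrix}\cos x_2&0\\ \sin x_2&0\end{bmatrix}.
\]
The vectors $h_{(2,1)}(0)=(0,l)^\top$ and $h_{(2,2,1)}(0)=(-l,0)^\top$ are independent, so both assumptions hold again.

\section{Conclusion}

Under the stated actuation conditions, local finite-time stabilisation of a nonholonomic system by continuous static feedback requires no information about the constraints beyond a choice of independent coordinates and a bound on the degree of nonholonomy. For pH systems at an unforced equilibrium, it also requires no knowledge of the inertia, damping or potential energy. Fast convergence and robustness to the kinematic model are therefore compatible without controller memory.

The laws operate on extremely fine scales, and no attempt has been made to optimise them or the exponent $\alpha$. Exact convergence is not claimed in the presence of measurement noise, sampling or dynamic wheel slip. Determining the accuracy that a model-independent law can achieve under those effects remains open.

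\appendix
\section{Appendix}

\begin{pf*}{Proof of Lemma \ref{lem:shadow}}
For large $k$, the path remains in any prescribed ball about the origin, since $|\dot x|\le1$ and the window has length $O(k^{-2})$. We have $\dot q=Q(q)\xi_k+Q(q)\dot E$. Integration by parts gives
\[
\int_{t_k}^tQ(q)\dot E=Q(q(t))E(t)-\int_{t_k}^t\Big(\frac{d}{dt'}Q(q)\Big)E=O(\nu^{1/4}).
\]
Let $\bar q$ be the solution of \eqref{ref} with $\xi=\xi_k$ and $\bar q(t_k)=q(t_k)$. By \eqref{b1}, $Q\xi_k$ has Lipschitz constant $O(k^6)$ near the origin. Gronwall's inequality yields
\[
\sup_{\mathcal T_k}|q-\bar q|\le O\big(2^{-k^5/4}\big)\,e^{O(k^4)}\le\rho_k^3
\]
for large $k$. The set $Z_{k+1}$ is defined by $|x|\le\rho_k^2/4$ and $|y|\le\rho_k/2$. The conclusion follows from the margins in Proposition \ref{prop:half}. \qed
\end{pf*}

\begin{pf*}{Proof of Lemma \ref{lem:trap}}
In this proof, $O$ refers to $\mu\to0$, uniformly in $z$, $d$ and $B_0$. Put $P=B_0B_0^\top>0$. For fixed $z$,
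\[
\int_0^s\Xi(s',z)\,ds'=\sum_{j=1}^m\Big(\sin js+W(z)\frac{\cos js-1}{j}\Big)e_j,
\]
which vanishes at $s=2\pi$. Two Picard iterations and the orthogonality of the trigonometric functions give, for $s\in2\pi\mathbb Z$,
\[
z(s+2\pi)=z(s)-\pi\mu^2P\nabla W(z(s))+O(\mu^3).
\]
Let $\tilde z$ interpolate these samples linearly. Then $z-\tilde z=O(\mu)$, and incomplete periods at the ends of the interval contribute only $O(\mu)$ to the displacement. In the time $\sigma=\mu^2s/2$,
\[
\frac{d\tilde z}{d\sigma}=-P\nabla W(\tilde z)+O(\mu).
\]
Hence, for some $c>0$,
\begin{equation}\label{Wdot}
\frac{d}{d\sigma}W(\tilde z)\le-c|\nabla W|^2+O(\mu)|\nabla W|.
\end{equation}

The critical points of $W$ form the lattice $\pi\mathbb Z^m$, and there are finitely many critical values. By \eqref{Wdot}, $W(\tilde z)$ can increase only within distance $O(\mu)$ of this lattice. There its value lies in one of finitely many separated bands of width $O(\mu^2)$. It cannot cross a gap between bands upwards. Its net increase over \emph{any} time interval is therefore $O(\mu^2)$.

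Surround each critical point by a ball of radius $1/2$. Outside these balls $|\nabla W|$ is bounded below. For small $\mu$, \eqref{Wdot} then gives
\[
\frac{d}{d\sigma}W(\tilde z)\le-c'\Big|\frac{d\tilde z}{d\sigma}\Big|
\]
there, with $c'>0$.

The balls have diameter $1$ and are at least $\pi-1$ apart. Any arc of $\tilde z$ whose endpoints are at distance $2$ therefore contains a subarc of length at least $1/2$ outside the balls. On that subarc $W$ falls by at least $c'/2$, and before and after it $W$ rises by at most $O(\mu^2)$. For small $\mu$, the net fall over the whole arc is at least $c'/4$.

Since $|W|\le m$, a solution contains at most $8m/c'$ consecutive arcs of this kind. Its displacement over any interval is thus at most $2(8m/c'+1)+O(\mu)$. \qed
\end{pf*}

\end{document}
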